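# A Short Derivative-Free Proof of the Local Sensitivity Bound for Dot-Product Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The LoFAST theorem of Havens, Araujo, Zhang and Hu (2024) bounds the change in the output of multi-head self-attention under an $\ell_2$ perturbation of its input. We give a short, self-contained proof with the original constants, for all weights, inputs and radii. The only fact about a nonlinear function that it needs is $\log t\le t-1$. It computes no Jacobian or Hessian, imports no Lipschitz theorem for softmax, and solves no auxiliary maximization problem. A small extension halves the nonlinear term of the bound. It also shows that the cheaper of the two LoFAST certificates, once halved in this way, is at least as strong as the original expensive one.

## 1. Introduction

Dot-product self-attention (Vaswani et al., 2017) has no global Lipschitz constant (Kim et al., 2021). A robustness certificate needs less: it only has to control the output on a ball around one given input. Havens et al. (2024, Theorem 1) obtained an explicit bound of this kind, called LoFAST, and used it to certify vision transformers.

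Their proof separates the effect of moving the values from the effect of moving the attention weights, and most of the work concerns the second effect. It invokes the Lipschitz property of softmax, whose cited proof goes through the Hessian of log-sum-exp. It then splits the change in the scores into a linear and a quadratic part, assembles an $n^2\times nd$ matrix for the linear part entry by entry, and estimates the two parts separately.

We keep the initial separation and replace the treatment of the second effect. Our contributions are as follows.

- We prove the full theorem in Section 4 without citing any result beyond basic linear algebra. The change in the attention weights is controlled by one inner product, displayed in (7), and one matrix identity, which is checked on rank-one matrices.
- In Section 5 we halve the nonlinear term, show that this factor is optimal, and show that the large matrix is not needed to match the original certificate. The main proof does not depend on that section.

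## 2. Related Work

**Sensitivity of Self-Attention.** Kim et al. (2021), Castin et al. (2024), Yudin et al. (2025) and Emadi (2026) bound the Jacobian of attention. The matrix $M_l$ below is the Jacobian of the score map, and Yudin et al. write it in Kronecker form using a shuffle permutation. Ataei (2026) certifies individual heads by conic programming. These works establish different bounds. The only proof of the LoFAST theorem that we know is the original one, from which we take the splitting (3), the Kronecker form of its first term, and the estimate of $\|X'B_l\|$.

**Regularity of Softmax.** Gao & Pavel (2017, Proposition 4 and Corollary 2) prove that softmax is 1-Lipschitz by a Hessian estimate and then deduce that it is firmly nonexpansive. They note that duality with the entropy gives another proof. Combettes & Pesquet (2020, Example 2.23) use that duality to identify softmax as a proximity operator. The first two steps of (7) are this known entropy argument with the convex analysis removed. The sharp Lipschitz constant $1/2$, which we use only in Section 5, is also known (Yudin et al., 2025; Nair, 2026).

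## 3. Preliminaries and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Recall that $\|G\|\le\|G\|_F$, and that multiplying $G$ on either side by $C$ increases $\|G\|_F$ by a factor of at most $\|C\|$. Logarithms act entrywise, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. The operator $\operatorname{vec}$ stacks *rows*, so that

$$\operatorname{vec}(ab^\mathsf T)=a\otimes b,\qquad \operatorname{vec}(CGB)=(C\otimes B^\mathsf T)\operatorname{vec}G .$$

**Dot-Product Self-Attention.** The input is $X\in\mathbb R^{n\times d}$, with rows $x_i^\mathsf T$. For each head $l=1,\dots,h$, combine the weights into the $d\times d$ matrices

$$A_l=\frac{W_l^Q(W_l^K)^\mathsf T}{\sqrt{d/h}},\qquad B_l=W_l^VW_l^O .$$

With $\operatorname{softmax}(S)_{ij}=e^{S_{ij}}/\sum_k e^{S_{ik}}$, the layer is

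$$F(X)=HX+\sum_{l=1}^hP_l(X)XB_l,\qquad P_l(X)=\operatorname{softmax}(XA_lX^\mathsf T). \tag{1}$$

The matrix $H\in\mathbb R^{n\times n}$ is arbitrary, and $H=I_n$ gives a residual layer.

**Problem Statement.** Fix $X$ and $X'$ with $\|X'-X\|_F\le\epsilon$. We want to bound $\|F(X')-F(X)\|_F$ in terms of the following quantities of Havens et al.:

$$
\begin{aligned}
\zeta(X)&=\Big\|H\otimes I_d+\sum_l P_l(X)\otimes B_l^\mathsf T\Big\|,\\
M_l(X)&=I_n\otimes(XA_l^\mathsf T)+\sum_{i=1}^n(e_i\otimes I_n)\otimes(x_i^\mathsf TA_l),\\
\xi_l(X)&=\|A_lX^\mathsf T\|+\|XA_l\|,\\
\delta_2^{(1)}(X,\epsilon)&=\sum_l\epsilon\,\big(\|M_l(X)\|+\epsilon\|A_l\|\big)\big(\|XB_l\|+\epsilon\|B_l\|\big),\\
\delta_2^{(2)}(X,\epsilon)&=\sum_l\epsilon\,\big(\xi_l(X)+\epsilon\|A_l\|\big)\big(\|XB_l\|+\epsilon\|B_l\|\big).
\end{aligned}\tag{2}
$$

These are their equations (15) and (25)–(28), with the factor $1/\sqrt{d/h}$ absorbed into $A_l$. Their formula for $\zeta$ prints $H\otimes I_n$, but the dimensions require $H\otimes I_d$.

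## 4. Derivative-Free Local Sensitivity Analysis

Put $\Gamma=X'-X$ and $D_l=P_l(X')-P_l(X)$. By (1),

$$\|F(X')-F(X)\|_F\le\underbrace{\Big\|H\Gamma+\sum_lP_l(X)\Gamma B_l\Big\|_F}_{\le\ \zeta(X)\epsilon}+\sum_l\|D_l\|_F\underbrace{\|X'B_l\|}_{\le\ \|XB_l\|+\epsilon\|B_l\|}, \tag{3}$$

where the first term is bounded by applying $\operatorname{vec}$. It remains to bound $\|D_l\|_F$. We fix a head and drop the index $l$.

**The Action of $M$.** For $Z\in\mathbb R^{n\times d}$, $a\in\mathbb R^n$ and $b\in\mathbb R^d$, the mixed-product rule for $\otimes$ gives

$$M(Z)(a\otimes b)=a\otimes(ZA^\mathsf Tb)+(ZAb)\otimes a. \tag{4}$$

This is the case $G=ab^\mathsf T$ of the identity

$$M(Z)\operatorname{vec}G=\operatorname{vec}\big(GAZ^\mathsf T+ZAG^\mathsf T\big), \tag{5}$$

which therefore holds for all $G\in\mathbb R^{n\times d}$ by linearity. Taking norms yields

$$\|M(Z)\|\le\xi(Z)\le2\|A\|\|Z\|. \tag{6}$$

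**The Change in the Attention Weights.** The core of the proof is the chain

$$
\begin{aligned}
\|D\|_F^2&\le\big\langle D,\ \log P(X')-\log P(X)\big\rangle\\
&=\big\langle D,\ X'AX'^\mathsf T-XAX^\mathsf T\big\rangle\\
&=\big\langle\operatorname{vec}D,\ M(X+\tfrac12\Gamma)\operatorname{vec}\Gamma\big\rangle.
\end{aligned}\tag{7}
$$

The first line holds entry by entry, because $\log p-\log q\ge1-q/p\ge p-q$ whenever $0<q\le p\le1$. The second holds because $\log\operatorname{softmax}(S)-S$ is constant along each row, while each row of $D$ sums to zero. The third is (5) applied to the difference of squares

$$X'AX'^\mathsf T-XAX^\mathsf T=\Gamma AZ^\mathsf T+ZA\Gamma^\mathsf T,\qquad Z=X+\tfrac12\Gamma .$$

Since $M(Z)$ is linear in $Z$, Cauchy–Schwarz and (6) now give

$$\|D\|_F\le\epsilon\,\big\|M(X)+\tfrac12M(\Gamma)\big\|\le\epsilon\,\big(\|M(X)\|+\epsilon\|A\|\big). \tag{8}$$

Substituting (8) into (3) proves the first inequality below, and (6) with $Z=X$ proves the second.

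**Theorem 1** (LoFAST; Havens et al., 2024). *Let $F$ be the layer (1). Whenever $\|X'-X\|_F\le\epsilon$, the quantities (2) satisfy*

$$\|F(X')-F(X)\|_F\le\zeta(X)\epsilon+\delta_2^{(1)}(X,\epsilon)\le\zeta(X)\epsilon+\delta_2^{(2)}(X,\epsilon).\qquad\blacksquare$$

**Comparison with the Original Proof.** The original argument is already elementary, so the saving is in prerequisites and in the number of separate estimates. Both proofs start from (3). Table 1 lists the steps that follow.

| Task | Havens et al. (their numbering) | This paper |
|---|---|---|
| Pass from weights to scores | Cited theorem, proved by computing a Hessian, bounding it on both sides, and applying a criterion for Lipschitz gradients | A scalar inequality and zero row sums, in (7) |
| Bring in $M_l$ | Lemma 2, proved by assembling the matrix from $n^2$ score increments | One Kronecker product, (4) |
| Control the quadratic part of the scores | The quartic problem (22) is split in two, and the remainder is bounded in (23)–(24) | The midpoint formula is exact, and (6) applies with $Z=\Gamma$ |
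| Compare the two certificates | Inequality (26), stated without proof | The same inequality (6), with $Z=X$ |

*Table 1. The two proofs after the common splitting step.*

## 5. Conservatism in the Local Bound

The first line of (7) gives away a factor of two. Identity (4) shows that replacing $\|M_l\|$ by $\xi_l$ never costs more than that factor. Together these observations give the following result, proved in Appendix A.1.

**Proposition 1.** *Under the hypotheses of Theorem 1,*

$$\|F(X')-F(X)\|_F\le\zeta(X)\epsilon+\tfrac12\delta_2^{(1)}(X,\epsilon)\le\zeta(X)\epsilon+\tfrac12\delta_2^{(2)}(X,\epsilon).$$

*Moreover, $\tfrac12\delta_2^{(2)}(X,\epsilon)\le\delta_2^{(1)}(X,\epsilon)$ whenever $n\ge2$.*

Havens et al. present $\delta_2^{(1)}$ as the tighter bound and $\delta_2^{(2)}$ as the cheaper one. For $n\ge2$, the bound $\tfrac12\delta_2^{(2)}$ is at least as tight as the former and costs the same as the latter. For $n=1$ the attention weights are constant, so $\zeta(X)\epsilon$ alone is a valid bound. Appendix A.2 shows that no smaller universal constant can replace $\tfrac12$, even for residual layers.

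## 6. Conclusion

The LoFAST bound follows from pairing the change in the attention matrix with the change in its logarithm. This pairing cancels the softmax normalizers and leaves a difference of squares, which $M_l$ evaluates exactly at the midpoint of the two inputs. A sharper estimate of the same pairing gives the optimal constant in front of the nonlinear term. We have not measured the effect of that constant on certified accuracy.

## A. Detailed Derivations and Proofs

### A.1. Proof of Proposition 1

Fix a head, and let $p$ and $q$ be corresponding rows of $P(X')$ and $P(X)$. Put $r=p-q$ and $m=(p+q)/2$. By convexity, the average of $1/t$ between $q_j$ and $p_j$ is at least $1/m_j$, so $|\log p_j-\log q_j|\ge|r_j|/m_j$. Hence

$$\sum_jr_j(\log p_j-\log q_j)\ge\sum_j\frac{r_j^2}{m_j}\ge\Big(\sum_j|r_j|\Big)^2\ge2\sum_jr_j^2 .$$

The second inequality is Cauchy–Schwarz with $\sum_jm_j=1$. The first two together are the classical symmetrized Pinsker inequality. The third holds because $\sum_jr_j=0$ forces $|r_j|\le\frac12\sum_k|r_k|$ for every $j$.

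Summing over rows shows that (7) holds with $2\|D\|_F^2$ on the left. This halves the bound (8), and the displayed inequalities of the proposition follow from (3) and (6).

Now let $n\ge2$. For a unit vector $b\in\mathbb R^d$, put $u=XA^\mathsf Tb$ and $v=XAb$, and choose a unit vector $a\in\mathbb R^n$ orthogonal to $u$. By (4),

$$\|M(X)\|^2\ge\|a\otimes u+v\otimes a\|^2=\|u\|^2+\|v\|^2+2(a^\mathsf Tu)(a^\mathsf Tv)=\|u\|^2+\|v\|^2 .$$

Since $b$ is arbitrary,

$$\|M(X)\|\ge\max\{\|XA^\mathsf T\|,\|XA\|\}\ge\tfrac12\xi(X).$$

Comparing the sums in (2) term by term gives $\frac12\delta_2^{(2)}\le\delta_2^{(1)}$. $\blacksquare$

### A.2. Optimality of the Factor One Half

Take $n=2$, $d=h=1$, $H=I_2$, $A_1=B_1=-1$ and $X=0$. Every entry of $P_1(0)$ equals $\frac12$, so

$$\zeta(0)=\|I_2-P_1(0)\|=1,\qquad \delta_2^{(1)}(0,\epsilon)=\delta_2^{(2)}(0,\epsilon)=\epsilon^3 .$$

For $X'=\frac{\epsilon}{\sqrt2}(1,-1)^\mathsf T$, direct evaluation gives $F(X')=\big(1+\tanh(\epsilon^2/2)\big)X'$. Therefore

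$$\frac{\|F(X')-F(0)\|_F-\zeta(0)\epsilon}{\delta_2^{(1)}(0,\epsilon)}=\frac{\tanh(\epsilon^2/2)}{\epsilon^2}\longrightarrow\frac12\qquad\text{as }\epsilon\to0.\qquad\blacksquare$$
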